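# Partially Coordinated Max-Min SIR Power Control in Multicell Downlink - Convergence Thresholds and Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The normalized fixed-point iteration for max-min weighted SIR power control converges when all base stations agree on one normalization factor. In a large network, each base station can consult only some of the others. This paper asks how much interference a given pattern of coordination can tolerate. We assume fixed beamformers and per-cell weighted-sum power constraints. First, for every coordination graph, we find the largest peak interference-to-noise ratio up to which the synchronous iteration converges for all channel gains. Only four values occur: infinity with full coordination, 8 with no coordination, about 2.383 for one fully coordinated cluster among isolated cells, and 1 for every other graph. Thus, in the worst case, partial coordination is less stable than none. Next, we show that on general layouts no fixed coordination radius raises the value 1, even if only adjacent cells interfere, and that arbitrary message delays lower full coordination of three or more cells to the same value. Finally, for uncoordinated cells and for cells coordinated in pairs, we prove that finding an equilibrium to a small fixed accuracy changes from polynomial time to PPAD-complete exactly at the respective thresholds.**

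## I. Introduction

This paper considers a multicell downlink in which every base station has its own power budget. Cai, Quek, and Tan [1] showed that the minimum weighted signal-to-interference-plus-noise ratio (SIR) is maximized by a two-step iteration. Each base station makes a tentative power update and computes an effective normalization factor (ENF). All powers are then scaled by the smallest ENF in the network. Because a network-wide minimum is slow to compute, they also proposed taking the minimum over nearby cells (*partial coordination*) or not sharing the ENFs (*no coordination*). They simulated both schemes and noted that neither had been proved to converge.

With a common normalization factor, convergence follows from concave Perron-Frobenius theory [2], [3], and the method has been extended to beamforming, base station association, and cell-free networks [4]–[6]. These results do not apply when cells scale by different factors. The update is also not monotone, so the theory of standard interference functions [7] does not apply. Convergence with neighbor-to-neighbor messages is known for SIR balancing under a different update rule [8]. The closest general result that we know is due to Gautier and Tudisco [9]. They give a sufficient spectral condition for convergence when disjoint blocks of a positive vector are normalized separately. It does not cover overlapping neighborhoods or locate the point at which convergence fails.

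We ask how the tolerable level of interference depends on who coordinates with whom. One might expect it to grow as coordination links are added. Instead, the first link lowers it from 9.03 dB to 3.77 dB, and a second link lowers it to 0 dB. It then stays at one of these two levels until the last link is added, when it becomes infinite.

First, in Section III, we determine the threshold of every coordination graph. Next, in Section IV, we study longer coordination range and delayed messages, and we show that the thresholds are also computational. Finally, Section V gives an exact three-cell example. Our contraction estimates build on Birkhoff's projective metric [10], and one derivative bound is the one used by Mooij and Kappen [11] for the sum-product algorithm. The hardness proof reduces from the Pure-Circuit problem of Deligkas et al. [12].

Throughout, boldface letters denote vectors, and logarithms and inequalities of vectors are taken componentwise. We write $\operatorname{osc}(\mathbf y)=\max_l y_l-\min_l y_l$, and $h^m$ for the $m$th iterate of a function $h$.

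## II. System Model

There are $J\ge2$ cells and $L$ users. Cell $j$ serves the nonempty set $\mathcal C_j$, and $j(l)$ is the cell of user $l$. The beamformers are fixed and give effective gains $G_{li}\ge0$ with $G_{ll}>0$. With noise powers $\sigma_l>0$, the SIR of user $l$ is

$$\mathsf{SIR}_l=\frac{G_{ll}p_l}{\sum_{i\ne l}G_{li}p_i+\sigma_l}.$$

User $l$ has priority $\beta_l>0$. Cell $j$ obeys $\sum_{l\in\mathcal C_j}w_lp_l\le\bar P_j$ with $w_l>0$. Define

$$x_l=\frac{w_lp_l}{\bar P_{j(l)}},\qquad b_l=\frac{\beta_l\sigma_lw_l}{G_{ll}\bar P_{j(l)}},\qquad a_{li}=\frac{G_{li}\bar P_{j(i)}}{w_i\sigma_l}\quad(i\neq l),$$

and $a_{ll}=0$. Then $\mathsf{SIR}_l/\beta_l=x_l/f_l(\mathbf x)$, where

$$f_l(\mathbf x)=b_l\Big(1+\sum_i a_{li}x_i\Big).\tag{1}$$

The feasible set is $\mathcal X=\{\mathbf x\ge\mathbf 0:\sum_{l\in\mathcal C_j}x_l\le1\text{ for all }j\}$. We say that user $l$ *hears* user $i$ with gain $a_{li}$. All values $b_l>0$ and $a_{li}\ge0$, $i\ne l$, are realizable with $|\mathcal C_j|$ antennas at base station $j$, by taking the coordinate vectors as beamformers.

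The *peak interference-to-noise ratio* (INR), which includes intra-cell interference, is

$$\max_l\max_{\mathbf x\in\mathcal X}\sum_i a_{li}x_i=\max_l\sum_{j}\max_{i\in\mathcal C_j}a_{li}.\tag{2}$$

A *coordination graph* $H$ is an undirected graph on the cells. Let $\mathcal N_j$ consist of $j$ and its neighbors in $H$.

**Algorithm 1: Max-min weighted SIR with coordination graph $H$**

1) Each cell $j$ computes its *load* $\ell_j(\mathbf x^{(n)})=\sum_{l\in\mathcal C_j}f_l(\mathbf x^{(n)})$ and sends it to its neighbors.
2) Each cell $j$ updates its powers:
$$x_l^{(n+1)}=\Phi_l(\mathbf x^{(n)}):=\frac{f_l(\mathbf x^{(n)})}{\max_{k\in\mathcal N_j}\ell_k(\mathbf x^{(n)})},\qquad l\in\mathcal C_j.$$

The ENF of cell $j$ is $1/\ell_j$. Hence the full, partial, and no coordination schemes of [1] correspond to the complete graph, the cell adjacency graph, and the edgeless graph. The map $\Phi$ is continuous and takes values in $\mathcal X$. By Brouwer's theorem it has a fixed point, which is positive and which we call an *equilibrium*.

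The *critical INR* $\gamma_c(H)$ is the supremum of all $\gamma$ such that Algorithm 1 converges from every point of $\mathcal X$, in every network with coordination graph $H$ and peak INR at most $\gamma$.

## III. Critical INR of a Coordination Graph

In this section, we compute $\gamma_c(H)$ for every $H$. For $\gamma>0$, define

$$s=\sqrt{1+\gamma},\qquad q=\frac{\gamma}{1+\gamma},\qquad t=\frac{s-1}{s+1}<q.\tag{3}$$

Let $\tau\approx1.839$ be the real root of $\tau^3=\tau^2+\tau+1$. In each row of Table I, $\kappa$ increases strictly with $\gamma$, and $\gamma_c$ is the point at which it reaches 1.

**TABLE I. Contraction Factor and Critical INR**

| Coordination graph $H$ | $\kappa$ | $\gamma_c(H)$ |
|---|---|---|
| (a) Complete | $q$ | $\infty$ |
| (b) Edgeless | $2t$ | $8$ (9.03 dB) |
| (c) One clique of two or more cells, plus one or more isolated cells | $q+t$ | $\tau^2-1\approx2.383$ (3.77 dB) |
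| (d) Any other graph | $2q$ | $1$ (0 dB) |

*Theorem 1:* The critical INR is given by Table I. More precisely, let $0<\gamma<\infty$.

1) If $\gamma\le\gamma_c(H)$, every network with peak INR at most $\gamma$ has a unique equilibrium $\mathbf x^*$. Algorithm 1 converges to it from every point of $\mathcal X$, with
$$\max_l\big|\ln(x_l^{(n)}/x_l^*)\big|\le2\kappa^{n-1}\ln(1+\gamma),\qquad n\ge1.\tag{4}$$
The number of iterations needed for a given accuracy is bounded independently of the network, also when $\gamma=\gamma_c(H)$.

2) If $\gamma>\gamma_c(H)$, there is a network with peak INR $\gamma$ and at most two users per cell in which Algorithm 1 approaches an orbit of period two from every initial point outside one hyperplane.

*Proof:* See Appendices A and B.

The table can be read as follows. An isolated cell always spends its whole budget, so a disturbance can only move power between its users. Such a disturbance reaches a receiver with gain at most $t$. A cell that adopts a neighbor's ENF can change its total power, and the gain can then approach $q$. Two independently normalized groups can push in opposite directions, so their gains add. Under full coordination there is only one group.

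*Remark 1:* Without coordination, every cell is at full power after one iteration. For each user $l$ and cell $j$, the part $\min_{i\in\mathcal C_j}a_{li}$ of the gains can then be absorbed into the noise. Hence convergence holds, however small the noise, whenever each user's interference plus noise varies by a factor of at most 9 over the full-power allocations.

## IV. Limits of Partial Coordination

In this section, we examine three ways in which one might try to improve on the thresholds: coordinating over more hops, relaying all ENFs with a delay, and changing the algorithm.

### A. Range and Latency

Let the cells be the vertices of a layout graph $\Gamma$. Under *$r$-hop coordination*, $H$ joins all cells at distance at most $r$ in $\Gamma$. If interference travels only one hop, a large $r$ might be expected to behave like full coordination. The next theorem shows that the threshold stays at 1.

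*Theorem 2:* For every $r\ge1$ and $\gamma>1$, there are a layout $\Gamma$ and a network with one user per cell and peak INR $\gamma$ such that only cells adjacent in $\Gamma$ interfere, and Algorithm 1 with $r$-hop coordination has a nonconstant periodic orbit.

*Proof:* See Appendix C.

The layout depends on $r$ and $\gamma$ and need not be planar.

Next, consider a *delayed* version of Algorithm 1. In slot $n$, cell $j$ uses its own current load, but uses the load of neighbor $k$ from a slot $n_{jk}(n)\le n$, where $n_{jk}(n)\to\infty$. All iterates remain feasible.

*Theorem 3:* If the peak INR is at most 1, the delayed algorithm converges to the unique equilibrium for every $H$, all delays, and every initial point in $\mathcal X$. For every $\gamma>1$ and $J\ge3$, there are a fully coordinated network with peak INR $\gamma$ and an integer $D$ such that the algorithm, started at full power, does not converge when loads are exchanged once every $D$ slots.

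*Proof:* See Appendix D.

### B. Complexity of Equilibria

Oscillation alone leaves open the possibility that another algorithm, such as a damped one, finds an equilibrium quickly. Call $\mathbf x\in[0,1]^L$ an *$\epsilon$-equilibrium* if $\|\Phi(\mathbf x)-\mathbf x\|_\infty\le\epsilon$. The input to the search problem consists of $H$, the sets $\mathcal C_j$, and rational values $a_{li}$ and $b_l$.

*Theorem 4:* Consider either edgeless coordination graphs, with $\gamma_c=8$, or perfect matchings, with $\gamma_c=1$. Fix $\gamma>0$ and consider networks with peak INR at most $\gamma$.

1) If $\gamma\le\gamma_c$, an $\epsilon$-equilibrium can be found in polynomial time for every fixed $\epsilon>0$.

2) If $\gamma>\gamma_c$, there is a constant $\epsilon>0$ for which finding an $\epsilon$-equilibrium is PPAD-complete. This holds even with at most two users per cell, no intra-cell interference, and at most two interferers per user.

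*Proof:* See Appendix E.

*Remark 2:* Without coordination, an equilibrium balances the weighted SIRs within each cell and exhausts each budget. This is the optimality condition for the cell's own max-min problem when the other cells' powers are held fixed [1]. The equilibria are therefore the pure Nash equilibria of the game in which each base station maximizes the minimum weighted SIR of its own users.

## V. Application in a Three-Cell System

Every connected layout in which some two cells are nonadjacent falls under case (d) when adjacent cells coordinate. In particular, the 19-cell layout of [1] has critical INR 1 with partial coordination and 8 with none. These are worst-case values and do not imply that the random instance simulated in [1] oscillates.

The effect already appears with three single-user cells in a row. Let $\boldsymbol\beta=\mathbf 1$ and $\mathbf b=(1/40,\,1/20,\,1/10)$. Let $a_{12}=a_{21}=a_{32}=3$, with all other gains zero. Under partial coordination, each cell then coordinates with every cell that it hears or disturbs. The entries of Table II can be checked by substitution in (1).

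**TABLE II. Three Cells in a Row, Peak INR 3**

| Scheme | $\mathbf x$ | Minimum SIR |
|---|---|---|
| Full coordination | $(1/4,\ (\sqrt{46}-2)/12,\ 1)$ | $\approx4.55$ |
| No coordination | $(1,\ 1,\ 1)$ | $2.5$ |
| Partial, unstable equilibrium | $(1/2,\ 1/2,\ 1)$ | $4$ |
| Partial, first slot of cycle | $(1,\ 1/5,\ 1)$ | $1$ |
| Partial, second slot of cycle | $(1/5,\ 1,\ 4/5)$ | $2$ |

This is the path network of Appendix B with $y^\circ=-\ln2$. Its recursion (9) is $z\mapsto-h(z)$, with $h$ as in Lemma 2 of Appendix E. Hence every initial point with $x_1\ne x_2$ is attracted to the cycle. The equilibrium would recover most of the gain of full coordination, but both slots of the cycle are worse than no coordination.

## VI. Conclusion

We determined the interference level up to which the normalized max-min SIR iteration is guaranteed to converge, for every coordination graph. It takes four values, and every partial pattern of coordination has a lower value than no coordination. A larger radius does not help on general layouts, and arbitrary delays reduce full coordination to the lowest value. For uncoordinated and paired cells, the same thresholds separate polynomial-time from PPAD-complete equilibrium computation.

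## Appendix

### A. Proof of Theorem 1, Part 1

We begin with two scalar estimates. Let $Q(d)=\ln\frac{1+\gamma}{1+\gamma e^{-d}}$. Then $Q$ is increasing, $Q(0)=0$, and $Q(d)<qd$ for $d>0$. Since $(1+A)/(1+Ae^{-d})$ is nondecreasing in $A$ for $d\ge0$,

$$\ln\frac{1+A}{1+\tilde A}\le Q(d)\qquad\text{if }0\le A\le\gamma\text{ and }\tilde A\ge e^{-d}A.\tag{5}$$

Next, let $X_{\mathsf A}(y)=e^y/(1+e^y)$ and $\varphi_{\mathsf A}=\ln(1+\gamma X_{\mathsf A})$. Differentiation gives

$$\varphi_{\mathsf A}'(z-\ln s)=\frac{\gamma}{s^2+1+2s\cosh z}.\tag{6}$$

This function is even, equals $t$ at $z=0$, and is strictly decreasing in $|z|$. Let $T(d)$ be its integral over $[-d/2,d/2]$. Then $T(d)<td$ for $d>0$, and

$$|\varphi_{\mathsf A}(y)-\varphi_{\mathsf A}(\tilde y)|\le T(d)\qquad\text{if }|y-\tilde y|\le d.\tag{7}$$

In cases (a), (b), (c), and (d), respectively, define

$$\omega(d)=qd,\qquad 2T(d),\qquad qd+T(d),\qquad 2Q(d).$$

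For $\mathbf y\in\mathbb R^L$, let $M_j(\mathbf y)=\ln\max_{k\in\mathcal N_j}\sum_{i\in\mathcal C_k}e^{y_i}$ and $\Pi_l(\mathbf y)=\exp(y_l-M_{j(l)}(\mathbf y))$. Then $\Pi(\mathbf y)\in\mathcal X$ and $\Phi=\Pi\circ\ln\mathbf f$.

*Lemma 1:* Let the peak INR be at most $\gamma$. Let $\mathbf x=\Pi(\mathbf y)$, $\tilde{\mathbf x}=\Pi(\tilde{\mathbf y})$, and $d=\operatorname{osc}(\mathbf y-\tilde{\mathbf y})$. Then $\|\ln\mathbf x-\ln\tilde{\mathbf x}\|_\infty\le d$ and

$$\operatorname{osc}\big(\ln\mathbf f(\mathbf x)-\ln\mathbf f(\tilde{\mathbf x})\big)\le\omega(d).$$

*Proof:* Put $\boldsymbol\delta=\mathbf y-\tilde{\mathbf y}$ and $\mu_j=M_j(\mathbf y)-M_j(\tilde{\mathbf y})$. The function $M_j$ is monotone and commutes with adding a constant to all coordinates, so $\min_i\delta_i\le\mu_j\le\max_i\delta_i$. The numbers $d_j^+=\max_i\delta_i-\mu_j$ and $d_j^-=\mu_j-\min_i\delta_i$ are therefore nonnegative and sum to $d$. For $i\in\mathcal C_j$,

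$$-d_j^-\le\ln(x_i/\tilde x_i)=\delta_i-\mu_j\le d_j^+,$$

which proves the first claim.

Fix a user $l$ and let $\alpha_j=\max_{i\in\mathcal C_j}a_{li}$. By (2), $\sum_j\alpha_j\le\gamma$. For each cell with $\alpha_j>0$, put $u_i=a_{li}/\alpha_j\in[0,1]$ and $\pi_j=\sum_{i\in\mathcal C_j}u_ix_i\le1$, and define $\tilde\pi_j$ likewise. Summing over these cells,

$$\frac{f_l(\mathbf x)}{b_l}=\Big(1-\sum_j\frac{\alpha_j}{\gamma}\Big)+\sum_j\frac{\alpha_j}{\gamma}(1+\gamma\pi_j).\tag{8}$$

The coefficients are nonnegative. Hence $\Delta_l=\ln(f_l(\mathbf x)/f_l(\tilde{\mathbf x}))$ lies in every interval that contains 0 and all the numbers $\Lambda_j=\ln\frac{1+\gamma\pi_j}{1+\gamma\tilde\pi_j}$.

For any cell, (5) gives $-Q(d_j^-)\le\Lambda_j\le Q(d_j^+)$.

For an isolated cell, we claim that $|\Lambda_j|\le T(d)$. If all $u_i$ equal 1, then $\pi_j=\tilde\pi_j=1$ and $\Lambda_j=0$. Otherwise,

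$$\frac{\pi_j}{1-\pi_j}=\frac{\sum_{i\in\mathcal C_j}u_ie^{y_i}}{\sum_{i\in\mathcal C_j}(1-u_i)e^{y_i}}.$$

The logarithm of this ratio changes by at most $d$ when $\mathbf y$ is replaced by $\tilde{\mathbf y}$, so (7) proves the claim.

In case (d), we obtain $|\Delta_l|\le Q(d)$ for all $l$. In case (b), we obtain $|\Delta_l|\le T(d)$. In cases (a) and (c), all cells of the clique have the same $\mathcal N_j$, and thus the same values $d^\pm$. In case (a), every $\Delta_l$ lies in $[-qd^-,qd^+]$, an interval of length $qd$. In case (c), every $\Delta_l$ lies in

$$\big[-\max\{qd^-,T(d)\},\ \max\{qd^+,T(d)\}\big].$$

Since $d^++d^-=d$ and $T(d)\le qd$, its length is at most $qd+T(d)$. □

Let $\mathbf x^*$ be an equilibrium, and put $d_n=\operatorname{osc}(\ln\mathbf f(\mathbf x^{(n)})-\ln\mathbf f(\mathbf x^*))$. On $\mathcal X$ we have $b_l\le f_l\le(1+\gamma)b_l$, so $d_0\le2\ln(1+\gamma)$. Lemma 1 gives $d_{n+1}\le\omega(d_n)$ and

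$$\|\ln\mathbf x^{(n)}-\ln\mathbf x^*\|_\infty\le d_{n-1}\le\omega^{n-1}\big(2\ln(1+\gamma)\big).$$

Since $\omega(d)\le\kappa d$, this proves (4). For $\gamma\le\gamma_c(H)$, the function $\omega$ is continuous and increasing, with $\omega(d)<d$ for all $d>0$. The right side therefore tends to zero, and it depends only on $\gamma$ and the row of Table I. Starting the iteration at any other equilibrium proves uniqueness. □

### B. Proof of Theorem 1, Part 2

A *unit* consists of an output user $o$ and a reference user $\bar o$. We use two types.

- Type $\mathsf A$ is an isolated cell serving exactly these two users.
- Type $\mathsf B$ is a pair of single-user cells adjacent in $H$, such that the largest load seen by the cell of $o$ is always $f_o$ or $f_{\bar o}$.

In both cases $\Phi_o=X(\ln(f_o/f_{\bar o}))$, where $X$ is $X_{\mathsf A}$ or $X_{\mathsf B}(y)=\min\{1,e^y\}$. Write $\varphi=\ln(1+\gamma X)$. Each unit has an operating point $y^\circ$. For type $\mathsf A$ we take $y^\circ=-\ln s$, so that $\varphi'(y^\circ)=t$. For type $\mathsf B$ we take $y^\circ<0$, and $\varphi'(y^\circ)=\gamma e^{y^\circ}/(1+\gamma e^{y^\circ})$ tends to $q$ as $y^\circ\uparrow0$.

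We place two units in $H$. In case (b), we use two units of type $\mathsf A$. In case (c), we use one of each type. In case (d), either some component is not a clique, or two components contain edges. So $H$ contains an induced path on three vertices, or two edges in different components. We use two units of type $\mathsf B$, on the two edges or on the path $o_1,\ \bar o_1=o_2,\ \bar o_2$.

Every other cell is *idle*: it has one user, who neither causes nor receives interference, and whose $b_l$ is smaller than all those in the units. Its load never affects the units.

Since $\kappa>1$, we can choose the operating points so that $\varphi_1'(y_1^\circ)+\varphi_2'(y_2^\circ)>1$. In the path case we take $y_1^\circ=y_2^\circ$. Put $z^\circ=\varphi_1(y_1^\circ)-\varphi_2(y_2^\circ)$, and choose the $b_l$ so that

$$c_1:=\ln(b_{o_1}/b_{\bar o_1})=y_1^\circ+z^\circ,\qquad c_2:=\ln(b_{o_2}/b_{\bar o_2})=y_2^\circ-z^\circ.$$

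Users $o_1$ and $\bar o_2$ hear only $o_2$. Users $o_2$ and $\bar o_1$ hear only $o_1$. All these gains equal $\gamma$, so the peak INR is $\gamma$. In the path case these assignments are consistent, and $b_{o_1}<b_{o_2}<b_{\bar o_2}$. Hence $f_{o_1}<f_{\bar o_2}$ always holds, and the second unit is indeed of type $\mathsf B$.

Let $z=\ln\frac{1+\gamma x_{o_1}}{1+\gamma x_{o_2}}$. Then $\ln(f_{o_1}/f_{\bar o_1})=c_1-z$ and $\ln(f_{o_2}/f_{\bar o_2})=c_2+z$, so

$$z^{(n+1)}=g(z^{(n)}),\qquad g(z)=\varphi_1(c_1-z)-\varphi_2(c_2+z).\tag{9}$$

The function $g$ is continuous, bounded, and nonincreasing, with $g(z^\circ)=z^\circ$ and $g'(z^\circ)<-1$. Thus $z^\circ$ is its only fixed point and the only preimage of $z^\circ$. Moreover, $|g(z)-z^\circ|>|z-z^\circ|$ for all $z\neq z^\circ$ close to $z^\circ$.

If $z^{(0)}\ne z^\circ$, the sequence therefore neither reaches $z^\circ$ nor converges to it. Since $g^2$ is nondecreasing, the even terms converge to some $\zeta$ and the odd terms to $g(\zeta)$. We have $g(\zeta)\neq\zeta$, since otherwise the whole sequence would converge to $z^\circ$.

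Finally, $\mathbf x^{(n+2)}$ is a continuous function of $z^{(n)}$, and $z^{(n)}$ is a continuous function of $\mathbf x^{(n)}$. Hence $\mathbf x^{(n)}$ approaches an orbit of period two. The exceptional set $z^{(0)}=z^\circ$ is a hyperplane. □

### C. Proof of Theorem 2

Let $\psi(x)=(1+\gamma x)/(1+\gamma)$, which has slope $q$ and satisfies $\psi(1)=1$. For $0<c\le1$, the contraction $c\psi$ has the fixed point $u(c)=c/(1+\gamma-c\gamma)$. Fix $\lambda\in(1/\gamma,1)$. Since $\lambda(1+\gamma-\lambda\gamma)-1=(1-\lambda)(\lambda\gamma-1)>0$,

$$\psi(u(\lambda))=\frac1{1+\gamma-\lambda\gamma}<\lambda.\tag{10}$$

For an integer $M\ge2$, define $v_{M-1}=\lambda$ and $v_i=\lambda\psi(v_{i+1})$ for $1\le i\le M-2$. All $v_i$ are less than 1, and $v_1\to u(\lambda)$ as $M\to\infty$. By (10), we can fix $M$ such that $\psi(v_1)\le\lambda$.

The layout has $M$ chains, indexed by $m\in\mathbb Z_M$. Chain $m$ is a path with cells $(m,0),\dots,(m,M-1)$, and $(m,0)$ is called *leader* $m$. For every $m$, every $i\ge1$, and every $m'\not\equiv m-i\pmod M$, join $(m,i)$ to leader $m'$ by a connecting path of $r$ edges through $r-1$ new relay cells.

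A route between different chains must contain a whole connecting path. Leader $m-i$ is not in chain $m$, and no connecting path joins it to $(m,i)$. Hence, for $i\ge1$, cell $(m,i)$ is within distance $r$ of every leader except leader $m-i$.

Define

$$f_{(m,0)}=\psi(x_{(m,1)})/\lambda,\qquad f_{(m,i)}=\psi(x_{(m,i+1)})\quad(1\le i\le M-2),$$

and let $f=1$ for the cells $(m,M-1)$ and for all relays. Only adjacent cells interfere, the peak INR is $\gamma$, and all loads other than those of the leaders are at most 1.

We claim that the following pattern, for $i\ge1$, persists if it holds at $n=0$:

$$x^{(n)}_{(m,i)}=\begin{cases}1,&n\equiv m-i+1\pmod M,\\ v_i,&\text{otherwise.}\end{cases}\tag{11}$$

Suppose that (11) holds in slot $n$. Leader $n$ (mod $M$) has load $1/\lambda$, and every other leader has load $\psi(v_1)/\lambda\le1$. Consider a cell $(m,i)$ with $i\ge1$.

- If $n\equiv m-i$, its own load is 1 and it does not see leader $n$. Its next power is 1.
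- Otherwise it sees leader $n$. Its next power is $\lambda\psi(v_{i+1})=v_i$ if $i\le M-2$, and $\lambda=v_{M-1}$ if $i=M-1$.

This is (11) for slot $n+1$. No user hears a leader or a relay, so their powers are determined by (11) from slot 1 onward. The resulting orbit is nonconstant and has period $M$. □

### D. Proof of Theorem 3

The first claim follows from the usual maximum-norm argument for asynchronous power control [7], [13]. Take $\gamma=1$. The equilibrium $\mathbf x^*$ is unique by Theorem 1. Let $e_n=\|\ln\mathbf f(\mathbf x^{(n)})-\ln\mathbf f(\mathbf x^*)\|_\infty\le\ln2$.

Suppose that $e_n\le d$ for all large $n$. Then, for all large $n$, the numerator and denominator of each update are within a factor $e^{d}$ of their equilibrium values. Thus $\|\ln\mathbf x^{(n+1)}-\ln\mathbf x^*\|_\infty\le2d$, and (5) gives $e_{n+1}\le Q(2d)$. Since $Q$ is continuous and $Q(2d)<d$ for $d>0$, repeating the argument gives $e_n\to0$. Hence $\mathbf x^{(n)}\to\mathbf x^*$.

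For the second claim, take $\psi$, $u$, and $\lambda$ from Appendix C. Use three single-user cells with

$$f_1=\psi(x_2),\qquad f_2=\psi(x_1),\qquad f_3=\psi(x_1)/\lambda,$$

and let any other cells be idle. Put $n_{jk}(n)=D\lfloor n/D\rfloor$ and $\xi_m=x_1^{(mD)}$. From the full-power start, $x_1=x_2$ in every slot, and

$$x_1^{(n+1)}=\min\Big\{1,\ \frac{\lambda}{\psi(\xi_m)}\,\psi(x_1^{(n)})\Big\},\qquad mD\le n<(m+1)D.$$

Let $\lambda_D=\lambda/\psi(1-q^D)$, which tends to $\lambda$ as $D\to\infty$. By (10), we can choose $D$ such that $\lambda_D<1$ and $\psi(u(\lambda_D)+q^D)\le\lambda$.

If $\xi_m\ge1-q^D$, then $x_1^{(n+1)}\le\lambda_D\psi(x_1^{(n)})$ for the next $D$ slots. Hence $\xi_{m+1}\le u(\lambda_D)+q^D$, and so $\psi(\xi_{m+1})\le\lambda$. In the following $D$ slots, $x_1^{(n+1)}\ge\psi(x_1^{(n)})$, which gives $\xi_{m+2}\ge1-q^D$.

Since $\xi_0=1$, the sequence $\psi(\xi_m)$ is alternately at least $\lambda/\lambda_D>\lambda$ and at most $\lambda$. It does not converge. □

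### E. Proof of Theorem 4

Part 1 follows from Theorem 1, since a number of iterations depending only on $\gamma$ and $\epsilon$ suffices.

For Part 2, note that $\Phi$ maps $[0,1]^L$ to itself, is computable in polynomial time, and is $2L\gamma$-Lipschitz in the maximum norm. Finding an $\epsilon$-almost fixed point of such a map is in PPAD [14]. It remains to prove hardness.

A Pure-Circuit instance has variables, each of which is the output of exactly one gate. A solution assigns to each variable a value in $\{0,1,\bot\}$ subject to the following rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and is 0 if at least one input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [12, Theorem 2.1].

We use disjoint units from Appendix B, all of type $\mathsf A$ for edgeless graphs and all of type $\mathsf B$ for matchings. By decreasing $\gamma$ slightly, assume that $\gamma>\gamma_c$ is rational and, for type $\mathsf A$, that $s$ is rational. We can then choose $y^\circ$ with $e^{y^\circ}$ rational and $\varphi'(y^\circ)>1/2$.

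*Lemma 2:* Suppose that $\varphi'(y^\circ)>1/2$, and let $h(z)=\varphi(y^\circ+z)-\varphi(y^\circ-z)$. Then $h$ is odd, nondecreasing, and 2-Lipschitz. It has a unique positive fixed point $z^*$, and $h^m(z)\to z^*$ for every $z>0$.

*Proof:* The first claims hold because $0\le\varphi'\le1$. We show that $h$ is concave on $[0,\infty)$. For type $\mathsf A$ this follows from (6). For type $\mathsf B$, put $\nu=y^\circ+\ln\gamma$, which is positive. For $z\geq0$, $z\ne-y^\circ$,

$$h'(z)=X_{\mathsf A}(\nu+z)\,\mathbb 1\{z<-y^\circ\}+X_{\mathsf A}(\nu-z).$$

The derivative $X_{\mathsf A}'(y)$ is even and decreases with $|y|$, so $h'$ is nonincreasing before $-y^\circ$. It jumps down at $-y^\circ$ and decreases afterward.

Thus $h$ is concave and bounded on $[0,\infty)$, with $h(0)=0$ and $h'(0)>1$. There is therefore a unique $z^*>0$ such that $h(z)>z$ on $(0,z^*)$ and $h(z)<z$ on $(z^*,\infty)$. Monotonicity gives convergence of the iterates. □

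*Nodes.* A node $v$ consists of two units $v^+$ and $v^-$. It has two input nodes $u,u'$, which may coincide, a bias $\theta_v$, and a sign. Let $x_{u^\pm}$ be the power of the output user of $u^\pm$, and put

$$A^\pm=1+\tfrac\gamma2\,(x_{u^\pm}+x_{u'^\pm}).$$

For a positive node, the units have

$$v^+:\ f_o=e^{y^\circ+\theta_v}A^+,\ \ f_{\bar o}=A^-;\qquad v^-:\ f_o=e^{y^\circ-\theta_v}A^-,\ \ f_{\bar o}=A^+.$$

Its *value* is $z_v=\theta_v+\ln(A^+/A^-)$. For a negative node, interchange $A^+$ and $A^-$ throughout. In both cases, $\Phi$ assigns power $X(y^\circ\pm z_v)$ to the output user of $v^\pm$. Each user hears at most two others, with total gain $\gamma$.

Define

$$R(z,z')=\ln\frac{2+\gamma X(y^\circ+z)+\gamma X(y^\circ+z')}{2+\gamma X(y^\circ-z)+\gamma X(y^\circ-z')}.$$

This function is continuous, symmetric, and nondecreasing in each argument, with $R(z,z)=h(z)$ and $R(z,-z)=0$. The logarithm is 1-Lipschitz on $[1,\infty)$. Hence every $\epsilon$-equilibrium satisfies

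$$|z_v-\theta_v\mp R(z_u,z_{u'})|\le2\gamma\epsilon,\tag{12}$$

with the upper sign for positive nodes.

*Constants.* Choose $\theta\in(0,z^*)$ with $e^\theta$ rational, and put $\rho=\frac12\min\{\theta,z^*-\theta\}$. By continuity, there is $\eta\in(0,z^*)$ such that

$$h(z^*-\eta)\ge\theta+\rho,\qquad R(z^*-\eta,\,-z^*-\eta)\ge-\theta+\rho.\tag{13}$$

All biases will be $0$ or $\pm\theta$, so all values satisfy $|z_v|\le B:=\theta+\ln(1+\gamma)$. By Lemma 2, choose $m\ge1$ such that

$$h^m(\rho/2)>z^*-\eta,\qquad h^m(B)<z^*+\eta.\tag{14}$$

Finally, choose a rational $\epsilon>0$ such that $2\gamma\epsilon\le\rho/2$ and $2^{m+1}\gamma\epsilon$ is smaller than both margins in (14). These constants depend only on $\gamma$ and the type of unit.

*Variables.* Represent each variable $w$ by a *head* node followed by a chain of $m$ positive nodes. Each node of the chain has zero bias and takes its predecessor as both inputs. Let $Z_w$ be the value of the last node. By (12) and Lemma 2, $Z_w$ is within $2^{m+1}\gamma\epsilon$ of $h^m$ applied to the head value. By (14), $|Z_w|\le z^*+\eta$.

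Read $w$ as 1 if $Z_w\ge z^*-\eta$, as 0 if $Z_w\le-z^*+\eta$, and as $\bot$ otherwise. Then a head value of at least $\rho/2$ is read as 1, and one of at most $-\rho/2$ is read as 0.

*NOR gates.* For a gate with inputs $w,w'$, the head of the output is a negative node with bias $-\theta$. Its inputs are the last nodes of $w$ and $w'$. Its value is within $\rho/2$ of $-\theta-R(Z_w,Z_{w'})$.

If both inputs are 0, then $R\le-\theta-\rho$ by (13), and the output is 1. If one input is 1, the other has value at least $-z^*-\eta$. Then $R\ge-\theta+\rho$ by (13), and the output is 0.

*PURIFY gates.* For a gate with input $w$, the two heads are positive nodes with biases $\theta$ and $-\theta$. Each takes the last node of $w$ as both inputs. Their values are within $\rho/2$ of $h(Z_w)\pm\theta$.

If $w$ is 0 or 1, then $|h(Z_w)|\ge\theta+\rho$, and both outputs equal $w$. In any case, one of the numbers $h(Z_w)\pm\theta$ has magnitude at least $\theta\ge2\rho$, so that output is in $\{0,1\}$.

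The network has rational parameters, size linear in that of the instance, and peak INR $\gamma$. No node is its own input, so there is no intra-cell interference. The exponentials of the values are rational functions of $\mathbf x$, and $\eta$ can be chosen so that $e^{z^*-\eta}$ is rational. Hence every $\epsilon$-equilibrium yields a solution of the instance in polynomial time. □

## References

[1] D. W. H. Cai, T. Q. S. Quek, and C. W. Tan, "Coordinated max-min SIR optimization in multicell downlink - Duality and algorithm," in *Proc. IEEE Int. Conf. Commun.*, 2011.

[2] U. Krause, "Concave Perron-Frobenius theory and applications," *Nonlinear Analysis*, vol. 47, pp. 1457–1466, 2001.

[3] C. J. Nuzman, "Contraction approach to power control, with non-monotonic applications," in *Proc. IEEE GLOBECOM*, 2007.

[4] D. W. H. Cai, T. Q. S. Quek, C. W. Tan, and S. H. Low, "Max-min SINR coordinated multipoint downlink transmission - Duality and algorithms," *IEEE Trans. Signal Process.*, vol. 60, no. 10, 2012.

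[5] R. Sun, M. Hong, and Z.-Q. Luo, "Joint downlink base station association and power control for max-min fairness: Computation and complexity," arXiv:1407.2791.

[6] L. Miretti, R. L. G. Cavalcante, and S. Stańczak, "Two-timescale joint power control and beamforming design with applications to cell-free massive MIMO," arXiv:2312.02080.

[7] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[8] C. W. Sung and W. S. Wong, "The convergence of an asynchronous cooperative algorithm for distributed power control in cellular systems," *IEEE Trans. Veh. Technol.*, vol. 48, no. 2, 1999.

[9] A. Gautier and F. Tudisco, "The contractivity of cone-preserving multilinear mappings," arXiv:1808.04180.

[10] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[11] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

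[12] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," arXiv:2209.15149.

[13] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740.

[14] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, vol. 39, no. 6, pp. 2531–2597, 2010.
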